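# Tracking a Moving Subspace Without Probes: The Optimal Drift Rate for Low-Rank Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

When the parameter of a linear bandit drifts inside an unknown rank-$r$ subspace of $\mathbb R^d$, the price of drift ought to depend on $r$ and not on $d$, even if the subspace is occasionally replaced. Khosravi and Huo (2026) posed this problem, with $K$ segments and within-segment variation $V$. Their main regret bound needs paid probes, known change points and an eigenvalue condition, and it spends order $T^{2/3}$ on finding the subspaces.

**(i) Upper bound.** Without these three requirements, and for arbitrary oblivious action sets, we attain dynamic regret
$$\widetilde O\big(r^{2/3}V^{1/3}T^{2/3}+r^{1/2}d^{3/5}(KV)^{1/5}T^{3/5}+d\sqrt{rKT}\big).$$
In particular, finding the subspaces costs only $\mathrm{poly}(d)\sqrt{KT}$.

**(ii) Lower bounds.** The first term is optimal even when the subspaces are known, and a term of order $V^{1/5}T^{3/5}$ cannot be avoided. We determine the minimax regret up to logarithms outside one window of values of $V$, and up to a further factor $d^{1/5}$ inside it.

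**(iii) Consequences.** For full-rank drift with changing action sets, the best known dimension factor falls from $d^{5/6}$ to the optimal $d^{2/3}$. For sequential multi-task bandits without task diversity, the cost of learning the representation falls from order $T^{2/3}$ to order $\sqrt T$.

The results are statistical: the algorithm runs in exponential time.

## 1 Introduction

A recommender or a dosing rule may use hundreds of features while the response depends on a few latent factors. The weights of those factors change gradually, and now and then the factors themselves change. A learner who knew the factors would have only a few numbers to follow. We ask how much more it costs not to know them, when each round reveals one scalar reward.

**Where earlier work stops.** For drift in all of $\mathbb R^d$ with changing action sets, the best bound we know is $\widetilde O(d^{5/6}V^{1/3}T^{2/3}+d\sqrt T)$ (Hu et al., 2026). The lower bound is $\Omega(d^{2/3}V^{1/3}T^{2/3})$ (Cheung et al., 2019).

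Khosravi and Huo (2026) exploit low rank with their algorithm SPSC. It estimates each subspace from isotropic probes and runs UCB inside it with a window of length $W$. Their Theorem 4.1 states the bound $\widetilde O(r\sqrt{KT}+W^{1/3}K^{1/3}T^{2/3}+WV)$. It assumes known change points, a known noise variance, excitation of all $r$ latent directions, and a potential inequality for moving bases. Their variant for unknown change points needs every change to be large. They prove no regret lower bound.

**This work.** We keep the piecewise low-rank model but never try to recover the subspace. Candidate subspaces only decide where to explore, and a candidate is rewarded for *exposing the learner's own prediction errors*. There are two obstacles.

- (a) Treating drift as misspecification amplifies it by the square root of the dimension (cf. Lattimore et al., 2020).
- (b) The errors that matter are too small to estimate in $\mathbb R^d$ before the parameter moves again.

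A *tempered design* removes the first obstacle. A quadratic score, pooled over many time blocks, removes the second.

**Contributions.** **(i) Tracking and regret (Theorems 2.3 and 4.1).** We prove the bound in the abstract with high probability, using only feasible actions and noise of bounded variance. **(ii) Lower bounds (Theorem 4.3).** Standard constructions, extended to learners that may probe, match our upper bounds in the outer regimes. A new construction shows that a third regime lies between them. **(iii) Two neighboring problems (Corollaries 4.2 and 4.5).** The same lemmas improve the bounds of Hu et al. (2026) and Duong et al. (2026).

**Related work.** Qin et al. (2022) study task sequences with a shared, possibly changing, representation under a diversity assumption. Duong et al. (2024) remove diversity by running exponential weights on a net of subspaces, a device we borrow. Duong et al. (2026) make that approach efficient. All three assume ellipsoidal action sets and announced task boundaries.

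Several other ingredients have precedents:

- Nested elimination with separate samples per level is due to Auer (2002).
- Exploring at rates inverse to the gap, combined with regression and log-determinant designs, appears in Foster et al. (2020).
- Regularized designs appear in Camilleri et al. (2021).
- Estimating explained variance before the regression vector is learnable is due to Kong and Valiant (2018). Foster et al. (2019) used it for bandit model selection.
- Our weight updates adapt Catoni (2012) and Herbster and Warmuth (1998).

Appendix B compares the rates.

## 2 Setting and probe-free tracking

**Piecewise low-rank model.** In round $t\le T$ the learner sees a nonempty compact subset $\mathcal A_t$ of the unit ball of $\mathbb R^d$. It plays $x_t\in\mathcal A_t$ and observes
$$y_t=\langle x_t,\theta_t\rangle+\xi_t,\qquad \|\theta_t\|\le1 .$$
Given $x_t$, the noise $\xi_t$ is independent of the past, centered, and of variance at most one.

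The horizon splits into at most $K\le T$ unknown intervals, called segments. On segment $k$, $\theta_t$ lies in an unknown subspace $U_k^\star$ of dimension at most $r$. The sum of $\|\theta_{t+1}-\theta_t\|$ over consecutive rounds of the same segment is at most $V$. Jumps between segments are unrestricted. The learner knows $d$, $T\ge2$ and the upper bounds $r,K,V$.

The sequence $(\theta_t,\mathcal A_t)$ is fixed in advance. Random sequences that do not react to the learner, such as the latent linear dynamics of Khosravi and Huo, are covered by conditioning.

Their model also allows a *probe*, a vector of norm at most $R_Q$ that need not be feasible, at a price $c$. We take $R_Q\ge1$. The costed dynamic regret is
$$\mathrm{DynReg}_T=\sum_{t\le T}\Big(\max_{x\in\mathcal A_t}\langle x,\theta_t\rangle-\langle x_t,\theta_t\rangle\Big)+c\cdot\#\{\text{probes}\}.$$
Our algorithm never probes, so its bounds hold for every $c$.

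We write $L=\log(2dT/\delta)$ and $\|v\|_M^2=v^\top Mv$, and $M^+$ is the pseudoinverse. The letters $C,c_0,c_1$ denote positive absolute constants. Set
$$\epsilon=\max\Big\{\Big(\frac{r^2V}{T}\Big)^{1/3},\ \Big(\frac{r^{5/2}d^3KV}{T^2}\Big)^{1/5},\ d\sqrt{\frac{rK}{T}}\Big\},\qquad E=T\epsilon^2. \tag{1}$$
For the upper bounds we assume $V\ge1/T$, which changes them by a constant factor at most. We also assume $\epsilon\le1/2$, since otherwise they are trivial.

**Remark 2.1 (Noise coupled to the state).** Suppose instead that the noise sequence does not react to the learner and satisfies $|\xi_t|\le\sigma$, with arbitrary dependence on the states and across time. For sub-Gaussian noise, $\sigma=O(\sqrt L)$ with high probability. Condition on the noise and use action centering, as in Greenewald et al. (2017).

To query $z=(x-x')/2$, draw a fair sign $s$, play $x$ if $s=1$ and $x'$ otherwise, and report $sy_t$. The report is $\langle z,\theta_t\rangle$ plus fresh centered noise of size at most $1+\sigma$. The elimination argument in Appendix C.5 uses only errors on differences of actions. So, after rescaling rewards, Theorem 4.1 holds with an extra factor $1+\sigma$.

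**Tempered designs.** For a distribution $\pi$ on a compact set $\mathcal X$, let $H(\pi)=\mathbb E_\pi xx^\top$. By Kiefer and Wolfowitz (1960), some distribution has a second moment $G$ with range $\mathrm{span}\,\mathcal X$ and $x^\top G^+x\le d$ on $\mathcal X$. We call it the *ambient design*.

**Lemma 2.2.** Let $\mathcal X$ lie in the unit ball, let $1\le q\le d$, and let $F$ be a subspace of dimension at most $2q$. There are a distribution $\pi$ on $\mathcal X$ and a matrix $M\succeq0$ such that
$$M\preceq H(\pi),\qquad M\preceq \tfrac1qI,\qquad M\preceq\tfrac dqG,$$
$$\langle x,v\rangle^2\le12q\|v\|_M^2\quad\text{for all }x\in\mathcal X,\ v\in F.$$

We call $(\pi,M)$ a *tempered design* for $(\mathcal X,F,q)$. The bound $M\preceq I/q$ cancels the factor $q$ in the last line when the error comes from drift.

**The tracking problem.** At step $i=1,\dots,n$, a *tracker* sees a compact set $\mathcal X_i$ in the unit ball and announces an estimate $\hat\theta_i$. It then plays $x_i\in\mathcal X_i$ and observes the reward. Its error is
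$$\mathrm{err}_i=\max_{x\in\mathcal X_i}|\langle x,e_i\rangle|,\qquad e_i=\theta_i-\hat\theta_i .$$

**Theorem 2.3 (Tracking without probes).** For every $\Delta\in[\epsilon,1]$ there is a tracker with the following property. On any fixed sequence of $n\le T$ steps obeying the model, with probability at least $1-\delta$,
$$\Lambda:=\sum_{i\le n}\min\{\mathrm{err}_i^2,\Delta^2\}\le C\,(LE+n\epsilon\Delta).$$

The lemma is proved in Appendix C.2 and the theorem in Appendices C.3 and C.4.

## 3 Algorithm

The algorithm, NEST (Nested Elimination with Subspace Tracking), runs one tracker for each accuracy $\Delta_j=2^{-j}$, where $1\le j\le J=\lfloor\log_2(1/\epsilon)\rfloor$. Put $\rho_j=\epsilon/(2\Delta_j)$, so that $\sum_{j\le J}\rho_j\le1$. Round $t$ has three stages.

1. **Eliminate.** Set $\mathcal A_{t,1}=\mathcal A_t$. Let $\hat\theta_{t,j}$ be the estimate that tracker $j$ would announce on $\mathcal A_{t,j}$. Let $\mathcal A_{t,j+1}$ consist of the actions of $\mathcal A_{t,j}$ whose estimated reward is within $2\Delta_j$ of the largest.
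2. **Draw a level.** Independently draw $j_t=j$ with probability $\rho_j$, and $j_t=J+1$ with the remaining probability.
3. **Play.** If $j_t\le J$, tracker $j_t$ takes one step on $\mathcal A_{t,j_t}$, and no other tracker sees the reward. Otherwise play any action of $\mathcal A_{t,J+1}$.

We now describe the tracker for accuracy $\Delta$.

**Candidate subspaces and paths.** All nets have minimal size. Let $\mathcal N$ consist of the ranges of the $d\times r$ matrices whose columns lie in a $1/(T\sqrt r)$-net of the unit ball. If $r=d$, take $\mathcal N=\{\mathbb R^d\}$. Fix a $1/T$-net of the unit ball of each $U\in\mathcal N$, and put $\zeta=\sqrt{\epsilon\Delta}$.

A candidate path $u=(u_1,\dots,u_T)$ is built as follows. Split the indices into at most $K$ intervals and assign a subspace in $\mathcal N$ to each. Make at most $V/\zeta$ further cuts. Give each piece a constant value from the net of its subspace. Let $\mathcal U$ be the set of these paths.

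**Training.** The tracker keeps weights on $\mathcal U$, initially uniform, and $\hat\theta_i$ is the weighted mean of the $u_i$. Let
$$f(z)=z+\sqrt{1+z^2}.$$
When $x_i$ is drawn from a distribution with second moment $H$, put
$$g_i=H^+x_i\,(y_i-\langle x_i,\hat\theta_i\rangle).$$
A *training step* with a pair $(\pi_i,M_i)$ draws $x_i\sim\pi_i$ and multiplies the weight of each $u$ by
$$f\Big(\tfrac1{16}\langle v,M_ig_i\rangle-\tfrac1{64}\|v\|_{M_i}^2\Big),\qquad v=u_i-\hat\theta_i. \tag{2}$$

**Plain tracker.** Every step trains with a tempered design for $(\mathcal X_i,\mathbb R^d,d)$.

**Guided tracker.** Steps are grouped into blocks of length $\tau$. A second set of weights, also initially uniform, is kept on the sequences $(U_1,\dots,U_T)\in\mathcal N^T$ with fewer than $K$ switches. Let $p_b$ be the law of $U_b$ under these weights at the start of block $b$.

At step $i$ of that block, let $(\pi_i^U,M_i^U)$ be a tempered design for $(\mathcal X_i,\,U+\mathbb R\hat\theta_i,\,r)$. A fair coin selects one of two actions.

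- **Train** with $(\pi_i,M_i)=\mathbb E_{U\sim p_b}(\pi_i^U,M_i^U)$.
- **Audit:** draw $x_i$ from the ambient design, store $g_i$, and change no weights.

At the end of the block, let $A_b$ be its set of audit steps. For each $U$, equip sequences $(v_i)_{i\in A_b}$ with the seminorm $\|v\|_U^2=\sum_{i\in A_b}\|v_i\|^2_{M_i^U}$. The space
$$\mathcal S_U=\{(w+a\hat\theta_i)_{i\in A_b}:\ w\in U,\ a\in\mathbb R\}$$
has dimension at most $r+1$. Take an orthonormal basis of it modulo null vectors, and let the columns of $\Phi_i$ be the $i$th entries of the basis elements. Thus $\sum_{i\in A_b}\Phi_i^\top M_i^U\Phi_i=I$. Define the score
$$Z_b(U)=8+\sum_{i\ne i'\in A_b}\langle\psi_i,\psi_{i'}\rangle,\qquad\psi_i=\Phi_i^\top M_i^Ug_i, \tag{3}$$
where the sum is over ordered pairs. Multiply the weight of each subspace sequence by $f(\eta Z_b(U_b))$.

**Why auditing works.** The score estimates the squared prediction error that exploring along $U$ would expose. Training keeps this quantity small on average over $U\sim p_b$. The update ensures that the true subspace cannot score much more than that average. Finally, the error exposed by the true subspace controls the error on *every* action, with a factor $r$ in place of $d$.

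**Tuning.** Let $\Delta_\star=(drV)^2/(\epsilon E^2)$. Use the plain tracker if $\Delta\ge\Delta_\star$. Otherwise use the guided tracker with
$$\tau=\Big\lfloor\frac{E}{\sqrt r\,V\Delta}\Big\rfloor,\qquad \eta=\frac{Kdr^2}{320E}. \tag{4}$$

## 4 Regret guarantees

**Theorem 4.1 (Dynamic regret of NEST).** In the model of Section 2, with probability at least $1-\delta$,
$$\mathrm{DynReg}_T\le CL^2\Big(r^{2/3}V^{1/3}T^{2/3}+r^{1/2}d^{3/5}(KV)^{1/5}T^{3/5}+d\sqrt{rKT}\Big). \tag{5}$$
In particular,
$$\mathrm{DynReg}_T\le CL^2\Big(r^{2/3}V^{1/3}T^{2/3}+r^{1/4}d^{3/2}\sqrt{KT}\Big). \tag{6}$$

**Proof sketch.** Tracker $j$ takes about $T\epsilon/\Delta_j$ steps. By Theorem 2.3, its error exceeds $\Delta_j$ on $\widetilde O(E/\Delta_j^2)$ of them. Its steps are a random sample of the rounds, so it errs on $\widetilde O(T\epsilon/\Delta_j)$ rounds in all. A round whose coarsest error is at level $j$ costs $O(\Delta_j)$ beyond the cost of exploration. Each level therefore contributes $\widetilde O(T\epsilon)$. The full proof is in Appendix C.5.

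**Corollary 4.2 (Full-rank drift).** With $r=d$ and plain trackers at all levels, a retuned NEST satisfies, with probability at least $1-\delta$,
$$\mathrm{DynReg}_T\le CL^2\big(d^{2/3}V^{1/3}T^{2/3}+d\sqrt{KT}\big).$$
Here the action sets may depend on the past, and the noise may be any martingale difference sequence with conditional variance at most one.

For $K=1$ this covers the setting of Hu et al. (2026), replaces their $d^{5/6}$ by $d^{2/3}$, and matches the lower bound of Cheung et al. (2019).

For the lower bounds, define
$$\underline R=r^{2/3}V^{1/3}T^{2/3}+d\sqrt{KT}+\min\{d\sqrt{rKT},\ d^{2/3}V^{1/3}T^{2/3}\}.$$
Put $a_0=1$ for learners that do not probe, and $a_0=\min\{1,c/(2R_Q^2)\}$ for those that may.

**Theorem 4.3 (Lower bounds).** Let the noise be standard Gaussian.

1. Every learner has expected regret at least $c_0\min\{a_0T,\underline R\}$ on some instance whose action set is the unit ball. The part of this bound due to the first term of $\underline R$ holds even if the subspaces are revealed.
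2. Let $d$ exceed an absolute constant and let $T\le\exp(d^{1/4})$. Every learner that does not probe has expected regret at least
$$c_0\min\{T,\ d^{7/15}V^{1/5}T^{3/5}\}/\log T$$
on some instance with $r=K=1$ and a fixed action set.

Part 1 combines known constructions (Dani et al., 2008; Cheung et al., 2019; Yang et al., 2021). Part 2 shows that $\underline R$ is not the minimax rate everywhere. For $r=K=V=1$ and $T=d^6$, we have $\underline R\asymp d^4$, whereas part 2 gives order $d^{4+1/15}/\log d$. So the middle term of (5) cannot be deleted.

**Corollary 4.4 (Minimax rate).** Suppose probes are unavailable or $c\ge2R_Q^2\underline R/T$. The minimax expected regret is $\widetilde\Theta(\min\{T,\underline R\})$ unless
$$d^2<V\sqrt T/K^{3/2}<d^{9/2}r^{-5/4}.$$
In that window it exceeds $\min\{T,\underline R\}$ by a factor of at most $\widetilde O(d^{1/5})$.

In particular, for fixed $d,r,K$ and fixed $V,c>0$, the minimax regret is $\widetilde\Theta(r^{2/3}V^{1/3}T^{2/3})$ for all large $T$.

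**Scope of the bound.** The comparison with SPSC needs one correction to its stated guarantee. The potential assumption of Khosravi and Huo contains a factor $n_k/W+1$, where $n_k$ counts the exploitation rounds of segment $k$. The Cauchy–Schwarz step in their Appendix C.4 omits this factor. Restoring it adds $rT/\sqrt W$ to their bound.

Some such term is necessary on general paths. With $W=1$ and $V=T^{2/3}$, the stated form gives $T^{2/3}$, while Theorem 4.3 gives $T^{8/9}$.

For every $W$ we have $rT/\sqrt W+WV\ge r^{2/3}V^{1/3}T^{2/3}$. Thus (6) matches their estimation and drift terms at the best window. It replaces their identification term $W^{1/3}K^{1/3}T^{2/3}$, whose constant grows with $d$ and with an inverse eigenvalue, by $r^{1/4}d^{3/2}\sqrt{KT}$. The corrected SPSC bound is at least of order $T^{4/5}$ for every $W$. Their conditions for identifying the subspace play no role here, because NEST does not identify it.

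**Corollary 4.5 (Sequential tasks).** Let the horizon consist of $S$ tasks with announced boundaries. Suppose $\theta_t$ is constant within each task, all parameters lie in one unknown $r$-dimensional subspace, and the noise is 1-sub-Gaussian. For arbitrary oblivious action sets, a variant of NEST satisfies, with probability at least $1-\delta$,
$$\mathrm{DynReg}_T\le CL^4\big(r\sqrt{ST}+d^{3/2}\sqrt{rT}\big).$$

For equal task lengths and ellipsoidal action sets, Duong et al. (2026) obtain $\widetilde O(r\sqrt{ST}+dT^{2/3}+Sd^2+rT/S)$ in polynomial time. They also prove the lower bound $\Omega(r\sqrt{ST}+d\sqrt{rT})$, and ask whether the gap can be closed and the ellipsoid assumption removed. Corollary 4.5 removes that assumption. Up to logarithms, it improves their rate once $T\ge d^3r^3$ and is optimal once $S\ge d^3/r$.

## 5 Conclusion

Over long horizons, drift inside an unknown and changing rank-$r$ subspace costs the same, up to logarithms, as drift inside a known one. Probes, change-point information and excitation of the latent directions are all unnecessary for this. The ambient dimension enters only through terms of lower order in $T$, and one of those terms reflects an intermediate regime that the standard lower bounds miss.

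## Appendix A. Limitations and extensions

NEST keeps exponentially many weights, whereas SPSC runs in polynomial time. We report no experiments. The tuning uses upper bounds on $r$, $K$ and $V$. Except in Corollary 4.2, the action sets and the noise laws may not react to the learner's past.

The coefficient of the middle term remains open. For $r=K=1$, its exponent in $d$ lies between $7/15$ and $3/5$.

## Appendix B. Comparison with prior work

Logarithmic factors are omitted.

| Problem | Best earlier bound | This paper | Lower bound |
|---|---|---|---|
| Piecewise low-rank drift | $r\sqrt{KT}+rT/\sqrt W+WV+W^{1/3}K^{1/3}T^{2/3}$ (Khosravi and Huo, as corrected in Section 4) | (5) | Theorem 4.3 |
| Full-rank drift, changing action sets | $d^{5/6}V^{1/3}T^{2/3}+d\sqrt T$ (Hu et al.) | $d^{2/3}V^{1/3}T^{2/3}+d\sqrt T$ | matching |
| $S$ tasks, no diversity | $r\sqrt{ST}+dT^{2/3}+Sd^2+rT/S$ (Duong et al., 2026) | $r\sqrt{ST}+d^{3/2}\sqrt{rT}$ | $r\sqrt{ST}+d\sqrt{rT}$ |

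## Appendix C. Proofs

The proofs appear in order of dependence. In the upper bounds we intersect polynomially many events, each of probability at least $1-\delta$. Replacing $\delta$ by $\delta/\mathrm{poly}(T)$ changes $L$ by a constant factor, so we simply say "with high probability".

### C.1 Preliminaries and notation

**Lemma C.1.** (a) Let $Y_i>0$ be adapted, with $\mathbb E[Y_i\mid\mathcal F_{i-1}]\le1+a_i$ for predictable $a_i$. With probability at least $1-\delta$,
$$\sum_i\log Y_i\le\sum_i a_i+\log(1/\delta).$$

(b) Let $X_i\in[0,1]$ be adapted, with conditional means $\bar X_i$. With high probability, $\sum X_i\le2\sum\bar X_i+L$ and $\sum\bar X_i\le2\sum X_i+2L$.

*Proof.* For (a), apply Markov's inequality to the supermartingale $\prod Y_ie^{-a_i}$. For (b), take $Y_i=e^{\pm X_i}$ and use $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$. ∎

The function $f$ is positive and satisfies $f(z)f(-z)=1$, $0<f'<2$ and $0<f''\le1$. In particular, $f(z)\le1+z+z^2/2$.

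**Lemma C.2.** If $z$ has mean $\mu\ge0$ and variance at most $\mu/8+s$, where $s\ge0$, then
$$\mathbb Ef(z)\le1+3\mu+s,\qquad \mathbb Ef(-z)\le1-\tfrac14\min\{\mu,1\}+s .$$

*Proof.* Since $f''\le1$, we have $\mathbb Ef(\pm z)\le f(\pm\mu)+\mathrm{Var}(z)/2$. The first claim follows from $f(\mu)\le1+2\mu$. For $\mu\le1$, the second follows from $f(-\mu)\le1-\mu/2$. For $\mu>1$,
$$f(-z)\le f(-\mu/2)+2(\mu/2-z)_+\le f(-1/2)+(z-\mu)^2/\mu .$$
The expectation of the right side is at most $0.62+1/8+s\le3/4+s$. ∎

**Lemma C.3.** We have $\log|\mathcal N|\le CdrL$ and
$$\log|\mathcal U|\le K\log|\mathcal N|+CrL(K+V/\zeta).$$
For each $k$, some member of $\mathcal N$ is within $1/T$ of every point of the unit ball of $U_k^\star$. Every sequence of at most $T$ steps obeying the model has a candidate $u\in\mathcal U$ with $\|\theta_i-u_i\|\le\zeta+2/T$ at all steps.

*Proof.* The unit ball of $\mathbb R^m$ has an $\alpha$-net of size at most $(3/\alpha)^m$, and each cut has at most $T$ positions. This gives the counts.

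Rounding the columns of an orthonormal basis matrix moves it by at most $1/T$ in Frobenius norm. This gives the second claim.

Within each segment, cut whenever the variation since the last cut exceeds $\zeta$. There are at most $V/\zeta$ such cuts. Project the first parameter of each piece onto the approximating subspace and round it to the net. ∎

We also record the moments of $g_i$. Suppose $x_i$ has second moment $H$ and $0\preceq M\preceq\kappa H$. Given $x_i$, the residual has mean $\langle x_i,e_i\rangle$. Its second moment is at most $5$, because $\|e_i\|\le2$. Also $MH^+H=M$ and $MH^+M\preceq\kappa M$. Hence
$$\mathbb E[Mg_i]=Me_i,\qquad \mathbb E[Mg_ig_i^\top M]\preceq5\kappa M. \tag{7}$$

### C.2 Proof of Lemma 2.2 (tempered designs)

Let $\Sigma=qI+(q/d)G^+$. Change coordinates by $x\mapsto\Sigma^{1/2}x$ and $v\mapsto\Sigma^{-1/2}v$. The pairing $\langle x,v\rangle$ is preserved, and now $\|x\|^2\le2q$ on $\mathcal X$.

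In these coordinates we will take $M=H(H+I)^{-1}$, where $H=H(\pi)$. Both $\langle x,v\rangle$ and $\|v\|_M$ depend only on the projection of $v$ onto $\mathrm{span}\,\mathcal X$. So we work in that span and replace $F$ by its projection.

Let $P$ be the orthogonal projector onto $F^\perp$, and let $\pi$ maximize $\log\det(H(\pi)+P)$. First-order optimality gives, for all $x\in\mathcal X$,
$$x^\top(H+P)^{-1}x\le\mathrm{tr}\big((H+P)^{-1}H\big).$$
The matrix $H^{1/2}[(H+P)^{-1}-(H+I)^{-1}]H^{1/2}$ lies between $0$ and $I$ and has rank at most $\dim F$. So the trace above is at most $\dim F+\mathrm{tr}\,H\le4q$.

For $v\in F$, put $a=(H+I)^{-1}v$ and $b=Ha$. Then $v=a+b$ and $\|a\|_H^2+\|b\|^2=\|v\|_M^2$. Since $Pa=-Pb$, we get $\|a\|_{H+P}\le\|v\|_M$. Therefore
$$|\langle x,v\rangle|\le2\sqrt q\,\|a\|_{H+P}+\sqrt{2q}\,\|b\|\le\sqrt{12q}\,\|v\|_M .$$

Clearly $M\preceq H$ and $M\preceq I$. In the original coordinates these read $M\preceq H(\pi)$ and $M\preceq\Sigma^{-1}\preceq I/q$. Finally, $\Sigma^{-1}\preceq(d/q)G$ on the range of $G$, and $M$ vanishes on its orthogonal complement. ∎

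### C.3 Lemmas for the two trackers

**Lemma C.4 (Training).** Suppose each training pair is chosen from the past and satisfies $0\preceq M_i\preceq H(\pi_i)$. For each fixed $u\in\mathcal U$, with high probability,
$$\sum_{\rm train}\|e_i\|_{M_i}^2\le\sum_{\rm train}\|\theta_i-u_i\|_{M_i}^2+32\log|\mathcal U|+64L .$$

*Proof.* Let $z$ be the argument of $f$ in (2), and drop the index $i$. We have $\|v\|_M\le2$. By (7) with $\kappa=1$,
$$\mathbb Ez=\tfrac1{16}\langle v,Me\rangle-\tfrac1{64}\|v\|_M^2,\qquad \mathbb Ez^2\le\tfrac1{256}\big(\sqrt5+\tfrac12\big)^2\|v\|_M^2\le\tfrac1{32}\|v\|_M^2 .$$
Hence
$$\mathbb Ef(z)\le1+\tfrac1{16}\langle v,Me\rangle,\qquad \mathbb Ef(-z)\le1-\tfrac1{32}\big(\|e\|_M^2-\|e-v\|_M^2\big).$$

The weighted mean of $v$ is zero. So the total weight is a supermartingale, and with high probability its final logarithm is at most $L$.

Next, $1/f(z)=f(-z)$ and $e-v=\theta_i-u_i$. By Lemma C.1(a), the final log-weight of $u$ is at least
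$$-\log|\mathcal U|+\tfrac1{32}\sum_{\rm train}\big(\|e_i\|^2_{M_i}-\|\theta_i-u_i\|^2_{M_i}\big)-L .$$
Since one weight cannot exceed the total, the claim follows. ∎

For the plain tracker, Lemmas 2.2 and C.4 give, with high probability,
$$\sum_i\mathrm{err}_i^2\le12\sum_i\|\theta_i-u_i\|^2+Cd\,(\log|\mathcal U|+L). \tag{8}$$

Now consider the guided tracker. Let $\mathcal G_b$ contain everything before block $b$, together with the coins and training observations of block $b$. Audit observations are not used until the block ends. Thus all the $\hat\theta_i$, $M_i^U$ and $\Phi_i$ of the block are $\mathcal G_b$-measurable. Given $\mathcal G_b$, the audit observations are independent and keep their original laws.

Let $\gamma_b(U)$ be the squared norm of the $\|\cdot\|_U$-orthogonal projection of $(e_i)_{i\in A_b}$ onto $\mathcal S_U$. That is,
$$\gamma_b(U)=\Big\|\sum_{i\in A_b}\Phi_i^\top M_i^Ue_i\Big\|^2\le\sum_{i\in A_b}\|e_i\|^2_{M_i^U}. \tag{9}$$

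**Lemma C.5 (Auditing).** Given $\mathcal G_b$, the score $Z_b(U)$ has mean in $[\gamma_b(U),\gamma_b(U)+8]$ and variance at most $40(d/r)\gamma_b(U)+420d^2/r$.

*Proof.* Write $\gamma=\gamma_b(U)$. Let $\mu_i$ and $\Gamma_i$ be the conditional mean and covariance of $\psi_i$. Put $\mu=\sum\mu_i$ and $\omega=5d/r$. By (7) with $\kappa=d/r$,
$$\mu_i=\Phi_i^\top M_i^Ue_i,\qquad \|\mu\|^2=\gamma,\qquad \sum_i\Gamma_i\preceq\omega I .$$
Since $M_i^U\preceq I/r$,
$$\sum_i\|\mu_i\|^2\le\sum_i\mathrm{tr}(\Phi_i^\top M_i^U\Phi_i)\,\|e_i\|^2_{M_i^U}\le\frac{4(r+1)}r\le8 .$$
The mean of the score is $8+\gamma-\sum\|\mu_i\|^2$, which proves the first claim.

With $\bar\psi_i=\psi_i-\mu_i$, the centered score is
$$2\sum_i\langle\bar\psi_i,\mu-\mu_i\rangle+\sum_{i\ne i'}\langle\bar\psi_i,\bar\psi_{i'}\rangle .$$
The two sums are uncorrelated. The first has variance
$$4\sum_i\|\mu-\mu_i\|_{\Gamma_i}^2\le8\omega(\gamma+8).$$
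The second has variance $2\sum_{i\ne i'}\mathrm{tr}(\Gamma_i\Gamma_{i'})\le2(r+1)\omega^2$. Adding the two proves the second claim. ∎

**Lemma C.6 (Guided tracking).** Run the guided tracker with any finite class $\mathcal U$ of paths in the unit ball, on $B$ fixed blocks of at most $\tau$ steps each. Assume
$$1/\eta\ge\max\{320d/r,\ \tau\Delta^2/r\}.$$
Let $V_b$ be the within-segment variation inside block $b$. For each fixed $u\in\mathcal U$, with high probability,
$$\Lambda\le C\Big(\sum_i\|\theta_i-u_i\|^2+r\log|\mathcal U|+\tau\Delta\sum_bV_b+B(r+\eta d^2)+\frac{Kdr^2L}\eta\Big).$$

*Proof.* **The average score is small.** The quantity $\|e_i\|^2_{M_i}\le4$ is determined before the coin of step $i$ is tossed. By (9) and Lemma C.1(b),
$$\sum_b\mathbb E_{U\sim p_b}\gamma_b(U)\le\sum_i\|e_i\|_{M_i}^2\le4\sum_{\rm train}\|e_i\|_{M_i}^2+CL .$$
Since $M_i\preceq I/r$, Lemma C.4 gives
$$\sum_b\mathbb E_{U\sim p_b}\gamma_b(U)\le\frac4r\sum_i\|\theta_i-u_i\|^2+C(\log|\mathcal U|+L). \tag{10}$$

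**The true subspace scores little more.** Let $\bar U_b\in\mathcal N$ be the approximation from Lemma C.3 to the true subspace at the first step of block $b$. Put $\gamma_b^\star=\gamma_b(\bar U_b)$. The sequence $(\bar U_b)$ has fewer than $K$ switches, and its initial log-weight is at least $-CKdrL$.

By Lemma C.5 and $\eta\le r/(320d)$, Lemma C.2 applies to $\eta Z_b(U)$ with $s=420\eta^2d^2/r$. Apply Lemma C.1(a) along $(\mathcal G_b)$, updating after the last block as well. The final logarithm of the total weight is at most
$$\sum_b\big(3\eta\,\mathbb E_{p_b}\gamma_b+24\eta+s\big)+L .$$
The final log-weight of $(\bar U_b)$ is at least
$$-CKdrL+\sum_b\big(\tfrac14\min\{\eta\gamma_b^\star,1\}-s\big)-L .$$
Comparing the two gives
$$\sum_b\min\{\gamma_b^\star,1/\eta\}\le12\sum_b\mathbb E_{p_b}\gamma_b+C\Big(B+\frac{B\eta d^2}r+\frac{KdrL}\eta\Big). \tag{11}$$

**Its score controls all actions.** Fix a block that lies inside one segment. Put $n_b=|A_b|$ and $\alpha=V_b+1/T$. Some $w\in\bar U_b$ has $\|\theta_i-w\|\le\alpha$ throughout the block.

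The sequence $v_i=w-\hat\theta_i$ belongs to $\mathcal S_{\bar U_b}$, and $\|v-e\|_{\bar U_b}^2\le n_b\alpha^2/r$. Projecting onto $\mathcal S_{\bar U_b}$ gives
$$\|v\|_{\bar U_b}^2\le2\gamma_b^\star+2n_b\alpha^2/r .$$
Since $v_i\in\bar U_b+\mathbb R\hat\theta_i$, Lemma 2.2 yields
$$\sum_{i\in A_b}\mathrm{err}_i^2\le24r\|v\|_{\bar U_b}^2+2n_b\alpha^2\le48r\gamma_b^\star+50n_b\alpha^2 .$$
Now use $n_b\Delta^2\le r/\eta$ and $\min\{50\alpha^2,\Delta^2\}\le8\Delta\alpha$ to obtain
$$\sum_{i\in A_b}\min\{\mathrm{err}_i^2,\Delta^2\}\le48r\min\{\gamma_b^\star,1/\eta\}+8\tau\Delta V_b+8n_b/T. \tag{12}$$

Fewer than $K$ blocks meet more than one segment, and each of them contributes at most $\tau\Delta^2\le r/\eta$. By Lemma C.1(b), $\Lambda$ is at most four times its audit part plus $CL$. Summing (12) and inserting (11) and (10) completes the proof. ∎

### C.4 Proof of Theorem 2.3

Definition (1) gives
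$$E\ge r^2V/\epsilon,\qquad E^2\ge r^{5/2}d^3KV/\epsilon,\qquad E\ge d^2rK. \tag{13}$$
Lemma C.3 gives $\log|\mathcal U|\le CL(Kdr+rV/\zeta)$ and a path $u$ with $\sum_i\|\theta_i-u_i\|^2\le2n\epsilon\Delta+8$.

If $\Delta\ge\Delta_\star$, then $drV/\zeta\le E$, and (8) proves the claim.

Let $\Delta<\Delta_\star$. By (4) and (13), $\tau\ge1$ and $1/\eta\ge320d/r$. Moreover,
$$\frac{\tau\Delta^2}r\le\frac{E\Delta_\star}{r^{3/2}V}=\frac{d^2\sqrt r\,V}{\epsilon E}\le\frac E{Kdr^2}\le\frac1\eta .$$
So Lemma C.6 applies. Three of its terms satisfy
$$r\log|\mathcal U|\le CLE,\qquad \tau\Delta\sum_bV_b\le E,\qquad Kdr^2L/\eta=320LE,$$
where the first uses $\zeta\ge\epsilon$.

For the remaining term, $B\le1+2n\sqrt r\,V\Delta/E$ and $\eta d^2\le Kd^3r^2/E\le dr$. Hence, by (13),
$$B(r+\eta d^2)\le2E+2n\epsilon\Delta\Big(\frac{r^{3/2}V}{\epsilon E}+\frac{r^{5/2}d^3KV}{\epsilon E^2}\Big)\le2E+4n\epsilon\Delta .\qquad∎$$

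### C.5 Proof of Theorem 4.1

Call a step of tracker $j$ a *mistake* if its error exceeds $\Delta_j$.

**Lemma C.7.** Run NEST with any $\epsilon\in[1/T,1/2]$ and any trackers. Suppose that, with high probability, tracker $j$ makes at most $\bar\Lambda/\Delta_j^2$ mistakes for every $j$. Then, with high probability,
$$\mathrm{DynReg}_T\le CJ\big(T\epsilon+(\bar\Lambda+L)/\epsilon\big).$$

*Proof.* Let $I_{t,j}$ indicate that $\hat\theta_{t,j}$ has error above $\Delta_j$ on $\mathcal A_{t,j}$.

Suppose $I_{t,j}=0$ and $\mathcal A_{t,j}$ contains an optimal action. Then estimated reward differences on $\mathcal A_{t,j}$ are accurate to $2\Delta_j$. So the optimal action survives, and every survivor has gap at most $4\Delta_j=8\Delta_{j+1}$. By induction, if no level below $j$ errs, every action of $\mathcal A_{t,j}$ has gap at most $8\Delta_j$. The sets are nested, so the regret in round $t$ is at most
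$$8\Delta_{j_t}+8\sum_{j\le J}\Delta_jI_{t,j}.$$

Since $\mathbb E\Delta_{j_t}\le(J/2+1)\epsilon$, Lemma C.1(b) bounds the sum of the first terms by $C(JT\epsilon+L)$. The indicator $I_{t,j}$ is determined before $j_t$ is drawn. The same lemma therefore gives
$$\rho_j\sum_tI_{t,j}\le2\bar\Lambda/\Delta_j^2+2L .$$
Thus $\Delta_j\sum_tI_{t,j}\le4(\bar\Lambda+L)/\epsilon$. Sum over $j$. ∎

To prove the theorem, fix $j$. Condition on all the level draws and on the complete runs of trackers $1,\dots,j-1$. This fixes every set $\mathcal A_{t,j}$. It leaves the laws of the coins and noise of tracker $j$ unchanged, because the coarser trackers never use its observations.

Tracker $j$ therefore faces a fixed subsequence of the rounds, which inherits the bounds $r$, $K$ and $V$. By Lemma C.1(b), its length is at most $T\epsilon/\Delta_j+L$ with high probability. Theorem 2.3 allows $\bar\Lambda=CLE$, and Lemma C.7 gives regret at most $CL^2T\epsilon$. This is (5).

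For (6), note that the middle term of (5) equals
$$\big(r^{2/3}V^{1/3}T^{2/3}\big)^{3/5}\big(r^{1/4}d^{3/2}\sqrt{KT}\big)^{2/5}, \tag{14}$$
and that $d\sqrt r\le r^{1/4}d^{3/2}$. ∎

### C.6 Proof of Theorem 4.3, part 1

**One epoch.** Let $\theta=as/\sqrt m$, where $s$ is uniform on $\{\pm1\}^m$ and occupies the first $m$ coordinates. Suppose $a\le\min\{a_0,m/(6\sqrt n)\}$. We claim that the expected regret over $n$ rounds is at least $an/2$.

Let $p$ be the expected number of probes. If $R_Q^2p>n$, the regret is at least $p(c-R_Qa)\ge pc/2\ge an$.

Otherwise $\mathbb E\sum_t\|x_t\|^2\le2n$. Flipping $s_i$ changes the law of the history by Kullback–Leibler divergence $(2a^2/m)\,\mathbb E_s\sum_tx_{t,i}^2$. Average over $s$ and $i$, and apply Pinsker's and Jensen's inequalities. For the history $\mathcal H$ at any time, this gives
$$\frac1m\sum_i\mathbb E\big|\mathbb E[s_i\mid\mathcal H]\big|\le\frac{a\sqrt{2n}}m\le\frac14 .$$
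Hence $\mathbb E\|\mathbb E[\theta\mid\mathcal H]\|\le a/2$. A feasible action earns at most $\|\mathbb E[\theta\mid\mathcal H]\|$ in conditional expectation, and a probe earns at most $R_Qa-c\le0$ net of its price. The optimal reward is $a$, which proves the claim.

**Many epochs.** Split the horizon into $S\le T$ epochs of length at most $2T/S$, with independent parameters of the above form. If $a\le a_0$ and $81a^2T\le m^2S$, the expected regret is at least $aT/2$. The total variation is at most $2a(S-1)$.

Each row below satisfies both conditions and defines an instance of the model. The last two rows are needed only if $V>0$.

| $m$ | $9a$ | $S$ | Segments |
|---|---|---|---|
| $d$ | $\min\{a_0,d\sqrt{K/T}\}$ | $K$ | one per epoch |
| $r$ | $\min\{a_0,(r^2V/T)^{1/3}\}$ | $\min\{T,\lfloor V/2a\rfloor+1\}$ | one, with a known subspace |
| $d$ | $\min\{a_0,(d^2V/T)^{1/3},d\sqrt{rK/T}\}$ | $\min\{T,rK,\lfloor V/2a\rfloor+1\}$ | groups of at most $r$ epochs |

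The largest of the three resulting bounds is at least $c_0\min\{a_0T,\underline R\}$. ∎

### C.7 Proof of Theorem 4.3, part 2

The instance hides the optimal direction among many nearly orthogonal actions and redraws its sign in every epoch. We first bound the information carried by such observations.

**Lemma C.8.** Consider $S$ epochs of at most $\tau$ rounds each, with independent fair signs. Under $P$, the reward in round $t$ is the current sign times $m_t$, plus standard Gaussian noise. Under $P'$, use $m'_t$ instead. Here $m_t$ and $m_t'$ are functions of the past and the current action, with
$$|m_t|,|m_t'|\le\alpha,\qquad|m_t-m_t'|\le\beta,\qquad\tau\alpha^2\le1 .$$
If $q\ge2$ and $q\tau\alpha\beta\le c_0$, then
$$\mathbb E'(dP/dP')^q\le\exp\big(Cq^2S(\tau\alpha\beta)^2\big).$$

*Proof.* Within one epoch, put $A=\sum m_ty_t$ and $A'=\sum m_t'y_t$. Given the earlier epochs, the log-likelihood ratio is
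$$Y=\log\cosh A-\log\cosh A'-\tfrac12\sum(m_t^2-m_t'^2).$$
Thus $|Y|\le(|A|+|A'|)\,|A-A'|+\tau\alpha\beta$.

Under $P'$, each of $A$ and $A'$ is a drift of size at most $\tau\alpha^2\le\sqrt\tau\alpha$, plus a sum of Gaussian noises with predictable coefficients bounded by $\alpha$. So both have sub-Gaussian norm at most $C\sqrt\tau\alpha$. Likewise, $A-A'$ has sub-Gaussian norm at most $C\sqrt\tau\beta$. Hence $Y$ has sub-exponential norm at most $C\tau\alpha\beta$.

Jensen's inequality gives $\mathbb E'Y\le0$. From $e^z\le1+z+z^2e^{|z|}$ we get $\mathbb E'e^{qY}\le1+C(q\tau\alpha\beta)^2$. Multiply over the epochs. ∎

**Parameters.** The notation here is local, and $o(1)$ refers to $d\to\infty$. Put $h=d^{1/3}$ and $a=16\log T$. For a small constant $c_1$, define $\rho$ by
$$\rho^5=c_1d^{7/3}V/(a^2T^2).$$
By decreasing $V$ if necessary, assume $\rho\le1/2$. It suffices to prove regret of order $T\rho$. Part 1 does this if $T\rho^2\le d^2$ or $T\rho^3\le V$, so assume that neither holds.

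Then $S_0=V/(4\rho)=a^2(T\rho^2)^2/(4c_1d^{7/3})$ lies in $[1,T]$. Use epochs of length $\tau=\lceil T/S_0\rceil\le2T/S_0$, the last possibly shorter. There are $S\le S_0+1$ of them. With $\lambda=\tau\rho^2/d$, we have
$$S\lambda^2\le32c_1h/a^2,\qquad\lambda a\le d^{-2/3}. \tag{15}$$
The second inequality follows from the first and $S\lambda\ge T\rho^2/d>d$.

**The instance.** Draw $N=\lceil e^h\rceil$ independent codewords $b_1,\dots,b_N$ from the Gaussian law with mean zero and covariance $I/d$. Call the codebook *good* if
$$\tfrac12\le\|b_j\|^2\le2,\qquad |\langle b_j,b_l\rangle|\le\mu:=4\sqrt{h/d}\quad(j\ne l).$$
By Gaussian tail bounds, it is good with probability $1-o(1)$. The action set is $\{\pm b_j/2:j\le N\}$.

For $b\in\mathbb R^d$, let $P_b$ be the law of the interaction when $\theta_t=\pm\rho b$, with a fresh fair sign in each epoch. Let $\sigma_b$ be the first round with $\langle x_t,b\rangle^2>a/d$.

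For a good codebook and $b=b_i$, the instance has rank one and variation at most $4\rho S_0=V$. On the event $\sigma_{b_i}>T$, its regret is at least $T\rho(1/4-\sqrt{a/d})\ge T\rho/8$. So it suffices to prove
$$\mathbb E\Big[\mathbf 1_{\rm good}\,\frac1N\sum_iP_{b_i}(\sigma_{b_i}\le T)\Big]=o(1). \tag{16}$$
By conditioning on its random seed, we may take the learner to be deterministic.

**A direction outside the codebook.** Fix a good codebook, and draw $b$ independently from the same Gaussian law. We show that
$$\mathbb E_bP_b(\sigma_b\le T)=o(1). \tag{17}$$
The argument is one of stability, in the spirit of Dwork et al. (2015): until an action is played, the history barely depends on its overlap with $b$.

Fix $t$ and $j$, and let $\bar b_j=b_j/\|b_j\|$. Write $b=b^\perp+z\bar b_j/\sqrt d$ with $b^\perp\perp b_j$. Put $b'=b^\perp+z'\bar b_j/\sqrt d$, where $z'$ is an independent standard Gaussian. Consider the event
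$$\mathcal E=\{\sigma_b=t,\ x_t=\pm b_j/2\}.$$
It is determined by the first $t-1$ rewards, and it is empty unless $z^2>a$.

On $\mathcal E$, every earlier action $x$ satisfies $x\ne\pm b_j/2$ and $\langle x,b\rangle^2\le a/d$. Setting the mean reward of all other actions to zero therefore changes neither $P_b(\mathcal E)$ nor $P_{b'}(\mathcal E)$.

Suppose $|z|\le3\sqrt h$ and $|z'|\le1$, so that $\mu|z-z'|\le1$ for large $d$. By (15), Lemma C.8 applies to the modified laws with
$$\alpha=2\rho\sqrt{a/d},\qquad\beta=\rho\mu|z-z'|/\sqrt d,\qquad q=h .$$
Since $h^3=d$, we have
$$hS(\tau\alpha\beta)^2=4hS\lambda^2a\mu^2(z-z')^2\le Cc_1(z-z')^2 .$$
For small $c_1$, Hölder's inequality and the bound $p^{1-1/h}\le e^3(p+e^{-3h})$ give
$$P_b(\mathcal E)\le e^{(z-z')^2/8}P_{b'}(\mathcal E)^{1-1/h}\le Ce^{z^2/4}\big(P_{b'}(x_t=\pm b_j/2)+e^{-3h}\big).$$

Average this inequality, with $z'$ conditioned on $|z'|\le1$, an event of probability above $1/2$. The variable $z$ is independent of $b'$, and unconditionally $b'$ has the law of $b$. Also $\mathbb E[\mathbf 1_{z^2>a}e^{z^2/4}]\le2e^{-a/8}$ and $\Pr(|z|>3\sqrt h)\le2e^{-3h}$. Hence
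$$\mathbb E_bP_b(\mathcal E)\le Ce^{-3h}+Ce^{-a/8}\,\mathbb E_bP_b(x_t=\pm b_j/2).$$
Summing over $j$ and $t$ gives $CT(e^{-2h}+e^{-a/8})$. This is $o(1)$ because $d^2<T\le\exp(d^{1/4})$, which proves (17).

**A direction inside the codebook.** Let $\widetilde P_b$ be $P_b$ with the mean reward set to zero whenever $\langle x_t,b\rangle^2>a/d$. The two laws give the same probability to $\{\sigma_b\le T\}$. Let $\ell_b=d\widetilde P_b/dP_0$, an explicit function of $b$, the actions and the rewards.

Apply Lemma C.8 with $m'=0$, $\alpha=\beta=\rho\sqrt{a/d}$ and $q=2$. By (15), for small $c_1$,
$$\mathbb E_0\ell_b^2\le e^{CS\lambda^2a^2}\le e^{h/8}.$$
Put $\phi(b)=\min\{\ell_b,e^{h/4}\}\mathbf 1\{\sigma_b\le T\}$. Then
$$\mathbb E_0\phi(b)\le P_b(\sigma_b\le T)\le\mathbb E_0\phi(b)+e^{-h/8}. \tag{18}$$

Under $P_0$ the rewards are independent of the codebook. Fix the rewards and one of the $(2N)^T$ sequences of signed action indices. Condition on the at most $T$ codewords that this sequence uses. Then $\phi$ is a fixed function with values in $[0,e^{h/4}]$, and the other codewords are independent Gaussians. By Hoeffding's inequality,
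$$\frac1N\sum_i\phi(b_i)\le\mathbb E_b\phi(b)+\frac{Te^{h/4}}N+e^{-h/8}, \tag{19}$$
except with probability $\exp(-2e^{h/4})$.

Since $T\log(2N)=o(e^{h/4})$, inequality (19) holds for all index sequences at once, except with probability $\exp(-e^{h/4})$. In particular, it holds for the sequence the learner chooses. The exceptional event contributes $o(1)$ to the expectation of the left side.

Multiply (19) by $\mathbf 1_{\rm good}$, take expectations, and use (18) and (17). This proves (16). ∎

### C.8 Proofs of the corollaries

**Corollary 4.2.** Take $\mathcal N=\{\mathbb R^d\}$ and $\epsilon=\max\{(d^2V/T)^{1/3},d\sqrt{K/T}\}$. Lemma C.3 gives
$$d\log|\mathcal U|\le CLd^2(K+V/\epsilon)\le CLT\epsilon^2 .$$
Condition only on the level draws. This fixes the parameters seen by each tracker, and hence its comparator path. The proofs of (8) and Lemma C.7 use only one-step conditional moments, so they allow adaptive action sets and martingale noise. As in Appendix C.5, (8) allows $\bar\Lambda=CLT\epsilon^2$, and Lemma C.7 finishes the proof. ∎

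**Corollary 4.4.** The lower bound is Theorem 4.3(1). For the upper bounds take $\delta=1/T$, and note that a learner that does not probe has regret at most $2T$.

If the minimum in $\underline R$ is attained by its second entry, Corollary 4.2 gives $\widetilde O(\underline R)$. Otherwise $\underline R$ dominates the first and third terms of (5).

Put $\nu=V\sqrt T/K^{3/2}$. After division by $\sqrt{KT}$, the three terms of (5) are
$$(r^2\nu)^{1/3},\qquad r^{1/2}(d^3\nu)^{1/5},\qquad d\sqrt r .$$
The second is at most the third if $\nu\le d^2$, and at most the first if $\nu\ge d^{9/2}r^{-5/4}$. By (14), it never exceeds $d^{1/5}$ times the larger of the other two. ∎

**Corollary 4.5.** We use Theorem 2 and Lemma 11 of Abbasi-Yadkori et al. (2011), in the following form. Consider ridge regression on at most $T$ observations, with a fixed parameter and covariates in the unit ball and 1-sub-Gaussian noise. Let $\tilde\theta$ be the current estimate and $D=I+\sum xx^\top$ the current Gram matrix.

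- With high probability, $\|\tilde\theta-\theta\|_D\le\beta:=C\sqrt{dL}$ at all times.
- The sum of $\|x\|^2_{D^{-1}}$ over the observations, each evaluated before its update, is at most $2d\log(1+T)$.

For accuracy $\Delta$, combine a guided tracker with a ridge estimator that restarts at every task. If $\beta\max_{x\in\mathcal X_i}\|x\|_{D^{-1}}\le\Delta$, announce $\tilde\theta$, play any action and discard the reward. With high probability no such step is a mistake.

Otherwise call the step *open*. Announce the guided tracker's estimate and toss a fair coin. On heads, play the maximizer of $\|x\|_{D^{-1}}$ and update the ridge estimator. On tails, give the step to the guided tracker.

Each task has at most $Cd^2L^2/\Delta^2$ ridge updates. By Lemma C.1(b), with high probability it has at most $\tau=C'd^2L^2/\Delta^2$ open steps, for a constant $C'\ge320$. Which steps are open depends on the action sets and these coins, but not on this tracker's rewards. Given the coins, the guided tracker therefore faces a fixed sequence.

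Use the tasks as blocks, so that $V_b=0$ and $B\le S$. Build $\mathcal U$ with one subspace and at most $S$ cuts, and set $1/\eta=\tau\Delta^2/r$. Then $\log|\mathcal U|\le CL(dr+rS)$, and some path is within $2/T$ of the truth at every step. Lemma C.6 gives
$$\Lambda\le CL^3(r^2S+d^3r).$$
By Lemma C.1(b), the combined tracker makes at most $C(\Lambda/\Delta^2+L)$ mistakes.

Choose $\epsilon$ by $T\epsilon^2=r^2S+d^3r$; the claim is trivial if $\epsilon>1/2$. Condition on the coarser levels as in Appendix C.5 and apply Lemma C.7. ∎
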